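# The mean integrated squared error of kernel relative density estimators as a function of both bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract** The kernel estimator of a relative density has a bandwidth $h$, and a second bandwidth $h_0$ if the reference distribution function is smoothed. We expand its mean integrated squared error jointly in $(h,h_0)$, for a twice continuously differentiable relative density and a reference density with bounded third derivative. The bandwidths tend to zero with $nh\to\infty$ and $h_0^2/h\to0$, where $n$ is the size of the reference sample. The result extends and corrects the expansion of Molanes-López and Cao, which under their bandwidth conditions is valid if and only if $h_0/h\to0$. For comparable sample sizes, smoothing the reference distribution with a fourth-order kernel removes the whole first-order cost of not knowing it. For second-order kernels we find the jointly optimal deterministic bandwidths, under a further regularity and nondegeneracy condition. For the unsmoothed estimator we give a finite-sample expansion that includes the second-order terms.

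**Keywords** Bernstein polynomials · Grade density · Oracle risk · Smoothing parameter · Two-sample problem

## 1 Introduction

A distribution $F$ can be compared with a reference distribution $F_0$ by expressing $X\sim F$ on the quantile scale of $F_0$. The density $r$ of $F_0(X)$ is called the relative density. When $F$ and $F_0$ have densities $f$ and $f_0$,

$$r(t)=\frac{f(Q(t))}{f_0(Q(t))},\qquad Q=F_0^{-1},\quad 0<t<1 .$$

Given $n$ observations from $F_0$ and $m$ from $F$, one estimates $r$ by transforming the second sample with an estimate of $F_0$ and applying a kernel $K$ with bandwidth $h$. The estimate of $F_0$ may be empirical, or smoothed with a kernel $M$ and a bandwidth $h_0$.

Ćwik and Mielniczuk (1993) found the mean integrated squared error (MISE) of the dominant part of such an estimator. Molanes-López and Cao (2008a) treated the full estimators. Write $C(g)=\int g^2$ and $d_K=\int x^2K(x)\,dx$. Their Theorem 1 states, for both versions, that

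$$\mathrm{MISE}=\frac{C(K)}{mh}+\frac{C(r)C(K)}{nh}+\frac14h^4d_K^2C(r'')+o\Big(\frac1{mh}+\frac1{nh}+h^4\Big). \tag{1}$$

It assumes that $K$ has four derivatives and that

$$m/n\to\lambda\in(0,\infty),\qquad h\to0,\qquad mh^3\to\infty,\qquad nh_0^4\to0. \tag{2}$$

Since $h_0$ is absent from (1), their Remark 2 leaves the joint choice of $h$ and $h_0$ open.

Related work covers censored and truncated data (Cao et al. 2000; Molanes-López and Cao 2008c), bootstrap selectors (Molanes-López and Cao 2008b) and adaptive projection estimators (Chagny and Lacour 2015). For the ratio $f/f_0$, Holzmann and Meister (2026) obtain the optimal rates when only the ratio is smooth, and these are governed by the smaller sample. Pairs of bandwidths were studied by Kelsall and Diggle (1995) for density ratios and by Hall and Hyndman (2003) for ROC curves. We know of no expansion of the MISE of the relative density estimator in which $h_0$ appears.

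Section 2 gives such an expansion. It keeps the smoothness assumptions on $r$ and $f_0$ behind (1), assumes a fourth moment for $M$, and replaces (2) by $h,h_0\to0$, $nh\to\infty$ and $h_0^2/h\to0$. The second term of (1) turns out to be the value at zero of a function of $h_0/h$ that vanishes at infinity. In particular, (1) is false for the smoothed estimator in part of the range (2). The same section contains a finite-sample expansion for the unsmoothed estimator.

Section 3 draws the consequences for the choice of bandwidths. When $m/n\to\lambda$, a fourth-order kernel $M$ divides the minimum of (1) asymptotically by $\{1+\lambda C(r)\}^{4/5}$. The joint optimum for second-order $M$ is also found, under a condition on $r\cdot(f_0'\circ Q)$. The proofs are in Sect. 4. All bandwidths in this paper are deterministic.

## 2 Kernel relative density estimators

Let $X_{01},\dots,X_{0n}$ and $X_1,\dots,X_m$ be independent random samples from $F_0$ and $F$, and let $X_0\sim F_0$. Write $g_a(x)=a^{-1}g(x/a)$ when $g$ is a kernel. For $h_0\ge0$ put

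$$\tilde F_{0n}(x)=\frac1n\sum_{i=1}^n\int 1\{X_{0i}+h_0z\le x\}M(z)\,dz,\qquad
\hat r_{h,h_0}(t)=\frac1m\sum_{j=1}^mK_h\big(t-\tilde F_{0n}(X_j)\big).$$

For $h_0=0$, $\tilde F_{0n}$ is the empirical distribution function and we write $\hat r_h$. The MISE is $E\int(\hat r_{h,h_0}-r)^2$, with the integral over the real line. Limits are taken as $m,n\to\infty$, with no relation between them unless one is stated.

On $(0,1)$ define

$$q=f_0\circ Q,\qquad \phi=f_0'\circ Q,\qquad \psi=r\phi,$$

and set these functions to zero elsewhere. We use the following conditions.

- (F1) $F_0$ is continuous.
- (F2) $F_0$ has a density $f_0$ that is three times differentiable on $\mathbb R$, with $f_0'''$ bounded.
- (F3) $X$ takes its values in a compact interval on which $f_0>0$.
- (R1) $F_0(X)$ has a density $r\in C^2(\mathbb R)$ that vanishes outside $[0,1]$.
- (R2) $\psi$ is absolutely continuous on $\mathbb R$ and $C(\psi')<\infty$.
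- (K1) $K$ is a symmetric density supported in $[-1,1]$ and absolutely continuous on $\mathbb R$, and $K'$ has bounded variation.
- (K2) $M$ is symmetric and integrable, $\int M=1$ and $\int z^4|M(z)|\,dz<\infty$. It may take negative values.
- (B1) $h\to0$, $h_0\to0$ and $nh\to\infty$.
- (B2) $h_0^2/h\to0$.

Condition (K1) admits the Epanechnikov kernel, which has no derivative at $\pm1$. Given (R1), condition (R2) holds for every normal or logistic $F_0$. The conditions (2) imply (B1) and (B2).

The contribution of the reference sample to the variance is described by

$$V(c)=\int_0^1r^2(u)\,C\big(K*M_{cq(u)}\big)\,du,\qquad c\ge0,$$

where $K*M_0=K$. With $\kappa=K*K$,

$$C(K*M_a)=\iint\kappa\big(a(z-z')\big)M(z)M(z')\,dz\,dz'. \tag{3}$$

Since $q>0$ almost everywhere on $(0,1)$, dominated convergence shows that $V$ is continuous on $[0,\infty]$, with

$$V(0)=C(r)C(K),\qquad V(\infty)=0.$$

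With $\bar F_0=E\tilde F_{0n}$, the bias is described by

$$B=\int\big\{EK_h\big(t-\bar F_0(X)\big)-r(t)\big\}^2dt.$$

**Theorem 1** *Assume (F2), (R1), (K1), (K2), (B1) and one of the following.*

- *Case I: (B2) holds. Put $H=h$.*
- *Case II: (F3) holds and $M$ is bounded. Put $H=h+h_0$.*

*Then*

$$\mathrm{MISE}(\hat r_{h,h_0})=\frac{C(K)}{mh}+\frac{V(h_0/h)}{nh}+B+O\Big(\frac1m\Big)+o\Big(\frac1{nH}\Big), \tag{4}$$

*and $B$ has the following expansions.*

*(a) In Case I, if $nh_0^4\to0$, then $B=\frac14h^4d_K^2C(r'')+o\big(h^4+(nh)^{-1}\big)$.*

*(b) In Case I under (R2), and in Case II, where (R2) is automatic,*

$$B=\tfrac14\,C\big(h^2d_Kr''-h_0^2d_M\psi'\big)+o(h^4+h_0^4).$$

*(c) If $d_M=0$, then $B^{1/2}=\frac12h^2d_KC(r'')^{1/2}+o(h^2)+O(\delta)$, where $\delta=h_0^4/h$ in Case I and $\delta=h_0^3$ in Case II.*

*Restricting the integral in the MISE to $[0,1]$ changes it by $O(h^5+1/m)$.*

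*Remark 1* In Case II the proof shows that $cV(c)\to C(M)\int r^2/q$ as $c\to\infty$. The second term of (4) is therefore of exact order $1/(nH)$, and the remainders in (4) are negligible whatever the ratios $m/n$ and $h_0/h$.

**Corollary 1** *Assume (F2), (R1), (K1), (K2) with $M\ge0$, and (2). Then (1) holds for $\hat r_{h,h_0}$ if and only if $h_0/h\to0$.*

*Remark 2* The choice $h=h_0=n^{-3/10}$ satisfies (2), so the second assertion of Theorem 1 in Molanes-López and Cao (2008a) needs an additional hypothesis. The proof of their Lemma 2(i) takes the variance of $\tilde F_{0n}(x)$ minus the empirical distribution function to be $O(h_0^4/n)$. Where $f_0(x)>0$, it is of order $h_0/n$. The orders they use in practice, $h\asymp n^{-1/5}$ and $h_0\asymp n^{-1/3}$, lie in the valid range.

For the unsmoothed estimator more can be said, under weaker conditions. Let $\omega$ be the modulus of continuity of $r''$, and put

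$$\Lambda(N)=\frac1N\sum_{k\in\mathbb Z}\kappa\Big(\frac kN\Big)-1,\qquad N>0.$$

**Theorem 2** *Assume (F1) and (R1), and let $K$ be a symmetric density of bounded variation supported in $[-1,1]$. For all $m,n\ge1$ and $0<h\le1$,*

$$\begin{aligned}\mathrm{MISE}(\hat r_h)={}&C(K_h*r-r)+\frac{C(K)}{mh}+C(r)\Big\{\frac{C(K)}{nh}+\Lambda(nh)\Big\}\\&-\frac{C(r)}m+\frac1n\int_0^1u(1-u)\,r'(u)^2\,du+\mathcal R,\end{aligned}$$

*where, for a constant $A$ depending only on $K$ and $r$,*

$$|\mathcal R|\le A\Big(\frac1m+\frac1n\Big)\Big\{\frac1{nh}+h+\omega\big(h+n^{-1/2}\big)\Big\}.$$

*Moreover $0\le\Lambda(N)\le \mathrm{TV}(K)^2/(12N^2)$, where TV denotes total variation. If $h\to0$ and $m/n\to\lambda\in(0,\infty)$, then (1) holds for $\hat r_h$ if and only if $nh\,\Lambda(nh)\to0$.*

*Remark 3* Thus $nh\to\infty$ suffices for (1), even for the uniform kernel. If $nh\to0$, then $nh\,\Lambda(nh)\to C(K)$ and the second term of (1) is doubled.

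*Remark 4* The term of order $1/n$ can be large. For the Beta$(14,17)$ relative density, model (a) of Molanes-López and Cao (2008a), one finds $\int u(1-u)r'(u)^2du=14.5\,C(r)$. With the Epanechnikov kernel this term exceeds $C(r)C(K)/(nh)$ whenever $h>0.042$.

## 3 Bandwidth selection

### 3.1 Fourth-order smoothing of the reference distribution

If $F_0$ were known, one would apply the ordinary kernel estimator to the $F_0(X_j)$. Its asymptotic MISE is (see Wand and Jones 1995)

$$\mathcal O(h)=\frac{C(K)}{mh}+\frac14h^4d_K^2C(r''),\qquad\text{minimized at}\quad h^*=\Big\{\frac{C(K)}{d_K^2C(r'')\,m}\Big\}^{1/5}.$$

This oracle risk can be attained without knowing $F_0$. A suitable kernel is $M(z)=\frac38(3-5z^2)1\{|z|\le1\}$.

**Corollary 2** *Assume (F2), (R1), (K1) and (K2) with $d_M=0$.*

*(i) If $m=O(n)$, $h\to0$, $nh\to\infty$, $h_0/h\to\infty$ and $h_0^4/h^3\to0$, then $\mathrm{MISE}(\hat r_{h,h_0})\sim\mathcal O(h)$. This applies to $h=h^*$ and $h_0\asymp m^{-1/6}$.*

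*(ii) Suppose that (F3) holds and $M$ is bounded. Take $h=\max(h^*,n^{-3/14})$ and $h_0=n^{-1/7}$. Then*

$$\mathrm{MISE}(\hat r_{h,h_0})=O\big(m^{-4/5}+n^{-6/7}\big),$$

*and $\mathrm{MISE}(\hat r_{h,h_0})\sim\mathcal O(h^*)$ if $m=o(n^{15/14})$.*

*Remark 5* If $m/n\to\lambda$, the minimum of (1) is asymptotic to $\{1+\lambda C(r)\}^{4/5}\mathcal O(h^*)$. The gain in (i) is therefore at least $(1+\lambda)^{4/5}$, because $C(r)\ge1$. It is about $3.1$ for the density in Remark 4 when $\lambda=1$. If $m/n\to\infty$, part (ii) improves the rate: by Theorem 2, $\mathrm{MISE}(\hat r_h)$ is at least of order $n^{-4/5}$ for every $h\to0$.

*Remark 6* The gain comes from $f_0$ being smoother than $r$, which (F2) already assumes. It therefore does not conflict with lower bounds in which only the ratio is smooth. That a sufficiently smooth first stage can have no first-order effect is a familiar idea in two-stage estimation (see Mammen et al. 2012).

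### 3.2 The jointly optimal pair

When $d_M\ne0$, increasing $h_0$ changes both the variance and the leading bias. The balance is measured by

$$\Gamma(c)=\{C(K)+\lambda V(c)\}^{4/5}\,C\big(d_Kr''-c^2d_M\psi'\big)^{1/5}.$$

**Theorem 3** *Assume (F2), (R1), (R2), (K1) and (K2), with $d_M\neq0$, $\psi\not\equiv0$ and $m/n\to\lambda\in(0,\infty)$. Then $\Gamma$ attains a positive minimum at some $c^*\in[0,\infty)$. For all sequences $h\to0$ and $h_0\to0$,*

$$\liminf m^{4/5}\,\mathrm{MISE}(\hat r_{h,h_0})\ge\tfrac54\Gamma(c^*).$$

*The bound is attained by*

$$h=\Big\{\frac{C(K)+\lambda V(c^*)}{C(d_Kr''-c^{*2}d_M\psi')\,m}\Big\}^{1/5},\qquad h_0=c^*h.$$

*Furthermore, $\Gamma(c^*)<\Gamma(0)$ whenever $d_M\Theta>0$, where*

$$\Theta=\frac{2\lambda\,C(K')\int r^2q^2}{C(K)\{1+\lambda C(r)\}}+\frac{\int r''\psi'}{d_KC(r'')}.$$

*Remark 7* The minimum of (1) corresponds to $c=0$. If $d_M\Theta>0$, the optimal $h_0$ is of order $n^{-1/5}$, which (2) excludes. This happens, for example, if $M\ge0$ and $f_0$ is affine and nonconstant on an interval containing the values of $X$. In that case $\psi$ is a multiple of $r$, so $\int r''\psi'=0$.

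## 4 Proofs

We write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$. The notation $a\lesssim b$ means that $a$ is at most a constant times $b$, with the constant depending only on the distributions and the kernels. In asymptotic arguments $n$ is taken large.

Let $Y=F_0(X)$. The intervals on which $F_0$ is constant correspond to countably many values of $Y$, so $X=Q(Y)$ almost surely. For $0<u<1$ put

$$\xi(u)=\int1\{X_0+h_0z\le Q(u)\}M(z)\,dz,\qquad G_n(u)=\tilde F_{0n}(Q(u)).$$

Then $G_n$ is the average of $n$ independent copies of $\xi$, and $|\xi|\le\mu:=\int|M|$. Let $\bar G=EG_n$ and $\Delta(u)=\bar G(u)-u$, with $\Delta=0$ outside $(0,1)$. Define

$$g=K_h*r,\qquad g_n(t)=\int K_h(t-G_n(u))r(u)\,du,\qquad \bar g(t)=\int K_h(t-\bar G(u))r(u)\,du.$$

Note that $B=\|\bar g-r\|^2$.

Given the reference sample, $\hat r_{h,h_0}$ is an ordinary kernel estimator with mean $g_n$. Hence

$$\mathrm{MISE}=\frac{C(K)}{mh}-\frac Tm+E\|g_n-r\|^2, \tag{5}$$

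where

$$T=E\|g_n\|^2=\iint E\kappa_h\big(G_n(u)-G_n(v)\big)r(u)r(v)\,du\,dv. \tag{6}$$

Identities of this type are standard for one sample (see, e.g., Hjort 2026), and we recall closed forms for the MISE of $\hat r_h$ being used in the work on bootstrap selectors cited in Sect. 1. We claim no novelty for (5) and (6). Their advantage is that (6) involves only increments of $G_n$ over distances of order $h$, so the estimator need not be linearized.

We use the Gagliardo–Nirenberg inequalities (Nirenberg 1959) in the following form. If $f_0\in L^1(\mathbb R)$ and $f_0'''\in L^\infty(\mathbb R)$, then $f_0,f_0',f_0''$ are bounded, $f_0'\in L^{3/2}$ and $f_0''\in L^3$. Under (F2) and (K2), Taylor's formula and the symmetry of $M$ then give, uniformly on $(0,1)$,

$$\Delta=\tfrac12d_Mh_0^2\phi+O(h_0^4),\qquad \int F_0(Q(u)-h_0z)\,|M(z)|\,dz=\mu u+O(h_0^2). \tag{7}$$

In Case II, the set $S=\{r>0\}$ lies in the interior of a compact interval $J\subset(0,1)$, together with its closure, and $J$ can be chosen so that $q$ is bounded away from zero on it. On $J$ the functions $Q$, $\phi$ and $\phi'=(f_0''\circ Q)/q$ are Lipschitz, and

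$$\Delta'=\frac{(\bar F_0'-f_0)\circ Q}{q}=\tfrac12d_Mh_0^2\phi'+O(h_0^3). \tag{8}$$

Theorem 1 rests on three lemmas, all under its hypotheses.

**Lemma 1** $\displaystyle D:=T-\|\bar g\|^2=\frac{V(h_0/h)}{nh}+o\Big(\frac1{nH}\Big).$

**Lemma 2** *Let $\beta=\bar g-g$. In Case I:*

*(i) $\|\beta\|\lesssim h_0^2h^{-1/2}$;*

*(ii) under (R2), $\|\beta+\frac12d_Mh_0^2\psi'\|=o(h_0^2)$;*

*(iii) if $d_M=0$, $\|\beta\|\lesssim h_0^4/h$.*

*In Case II, (R2) holds and $\|\beta+\frac12d_Mh_0^2K_h*\psi'\|\lesssim h_0^3$.*

**Lemma 3** $E\int_{\mathbb R\setminus[0,1]}\hat r_{h,h_0}^2\lesssim h^5+h^2/m$.

*Proof of Lemma 1* For $u,v\in S$ put

$$w=|u-v|,\qquad \eta=\xi(u)-\xi(v),\qquad \bar\eta=E\eta,\qquad \sigma^2=\operatorname{Var}\eta,$$

and let $Z=G_n(u)-G_n(v)-\bar\eta$. By (6),

$$D=\iint\{E\kappa_h(\bar\eta+Z)-\kappa_h(\bar\eta)\}\,r(u)r(v)\,du\,dv .$$

*Step 1: moments.* Uniformly in $u,v\in S$,

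$$|\bar\eta-(u-v)|=o(w+h),\qquad E|\eta|\lesssim w+h,\qquad |\eta|\lesssim\frac{w+h}{w+H}. \tag{9}$$

In Case I these follow from (7), (B2) and $|\eta|\le\mu$. In Case II the first follows from (8). The other two follow from $|Q(u)-Q(v)|\lesssim w$ and the boundedness of $f_0$ and $M$, which give $E|\eta|\lesssim w$ and $|\eta|\lesssim\min(1,w/h_0)$.

Since $nH\ge1$, (9) yields

$$\sigma^2\lesssim\frac{(w+h)^2}{w+H},\qquad EZ^4\le\frac{3\sigma^4}{n^2}+\frac{E(\eta-\bar\eta)^4}{n^3}\lesssim\frac{(w+h)^4}{n^2(w+H)^2}. \tag{10}$$

*Step 2: localization.* The function $\kappa_h$ vanishes outside $[-2h,2h]$. If $w>8h$, then $|\bar\eta|\ge7w/8$ by (9). So $\kappa_h(\bar\eta)=0$, and $\kappa_h(\bar\eta+Z)\ne0$ requires $|Z|\ge w/2$. By Markov's inequality and (10), this region contributes at most a constant times

$$\frac1h\int_0^\infty\frac{dw}{n^2(w+H)^2}=\frac1{n^2hH}=o\Big(\frac1{nH}\Big).$$

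By (K1), $\kappa''=K'*K'$ is Lipschitz. For $w\le8h$, Taylor's formula and (10) give

$$\Big|E\kappa_h(\bar\eta+Z)-\kappa_h(\bar\eta)-\frac{\sigma^2}{2n}\kappa_h''(\bar\eta)\Big|\lesssim h^{-4}E|Z|^3\lesssim h^{-1}(nH)^{-3/2}.$$

This region has measure $O(h)$. Substituting $u=v+hy$, we obtain

$$nHD=\frac12\int_S\int_{-8}^8\frac{H\sigma^2}{h^2}\,\kappa''(\bar\eta/h)\,r(v+hy)\,r(v)\,dy\,dv+o(1). \tag{11}$$

The integrand is bounded by (10), and $\bar\eta/h\to y$ by (9). Since $H\bar\eta^2/h^2\lesssim H\to0$, we may replace $\sigma^2$ by $E\eta^2$.

*Step 3: the limit.* It suffices to consider subsequences along which $h_0/h\to c\in[0,\infty]$. Fix $y\neq0$ and $v\in S$ with $q=q(v)>0$. Let $I$ be the interval between $Q(v)$ and $Q(v+hy)$. Its length is $\ell\sim h|y|/q$, and

$$E\eta^2=\iint P\big\{X_0\in(I-h_0z)\cap(I-h_0z')\big\}M(z)M(z')\,dz\,dz'.$$

The intersection has length $(\ell-h_0|z-z'|)_+$. For fixed $z,z'$ it is empty or shrinks to the point $Q(v)$. The probability is at most $\|f_0\|_\infty\ell$, so dominated convergence gives

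$$h^{-1}E\eta^2\to\iint\big(|y|-cq|z-z'|\big)_+M(z)M(z')\,dz\,dz',$$

where the limit is zero if $c=\infty$. For $a\ge0$, integration by parts gives

$$\tfrac12\int(|y|-a)_+\kappa''(y)\,dy=\kappa(a).$$

By (3) and (11), $nhD\to V(c)$ whenever $H/h$ stays bounded. As $V$ is continuous on $[0,\infty]$, this proves the lemma in Case I, and in Case II for $c<\infty$.

There remains Case II with $c=\infty$. Now $H\sim h_0$ and $\tau=\ell/h_0\to0$. If $x_1$ is the left endpoint of $I$, then

$$E\eta^2=h_0\tau^2\int\Big(\frac1\tau\int_z^{z+\tau}M\Big)^2f_0(x_1-h_0z)\,dz\sim h_0\tau^2\,q\,C(M)\sim\frac{h^2y^2C(M)}{h_0\,q},$$

because the local averages of $M$ converge to $M$ in $L^2$. Since $\frac12\int y^2\kappa''(y)\,dy=1$, (11) gives

$$nh_0D\to C(M)\int r^2/q.$$

On the other hand, $aC(K*M_a)=C(K_{1/a}*M)$ is at most $C(M)$ and tends to $C(M)$ as $a\to\infty$. Hence $(h_0/h)V(h_0/h)$ has the same limit. □

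*Proof of Lemma 2* *Case I.* Let $\epsilon=\sup|\Delta|$, so that $\epsilon\lesssim h_0^2=o(h)$. Put $p(y,a)=(a-y)_+$ for $y\ge0$ and $p(y,a)=(y-a)_+$ for $y<0$. Then

$$e^{isa}-1-isa=-s^2\int p(y,a)e^{isy}dy.$$

Comparing Fourier transforms, we get

$$\beta=-K_h'*(r\Delta)+K_h''*\pi,\qquad \pi(t)=\int r(t-y)\,p\big(y,\Delta(t-y)\big)\,dy,$$

where $K_h''$ is a finite signed measure.

Write $\Omega(\gamma)=\sup_{|a|\le h}\|\gamma(\cdot+a)-\gamma\|$. Both $K_h'$ and $K_h''$ have total mass zero and support in $[-h,h]$. Therefore

$$\|K_h'*\gamma\|\lesssim\Omega(\gamma)/h,\qquad \|K_h''*\gamma\|\lesssim\Omega(\gamma)/h^2.$$

For $|a|\le\epsilon$, the function $p(y,a)$ is at most $\epsilon$, vanishes for $|y|>\epsilon$, and is 1-Lipschitz in $a$. It follows that

$$\big|r(u')p(y,\Delta(u'))-r(u)p(y,\Delta(u))\big|\le2\epsilon|r(u')-r(u)|+|(r\Delta)(u')-(r\Delta)(u)|.$$

Minkowski's inequality over $|y|\le\epsilon$ gives $\Omega(\pi)\lesssim\epsilon\{\epsilon h+\Omega(r\Delta)\}$. Consequently

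$$\|\beta+K_h'*(r\Delta)\|\lesssim\frac\epsilon h\Big\{\epsilon+\frac{\Omega(r\Delta)}h\Big\},\qquad \|\beta\|\lesssim\frac{\epsilon^2+\Omega(r\Delta)}h. \tag{12}$$

By (7), $r\Delta=\frac12d_Mh_0^2\psi+O(h_0^4)$ in $L^2$.

(i) The function $f_0'|f_0'|$ has derivative $2|f_0'|f_0''$, which is integrable by Hölder's inequality with exponents $3/2$ and $3$. Since $Q$ is monotone and $f_0'$ is bounded, $\phi|\phi|$ has bounded variation on $\mathbb R$. The elementary inequality $(a-b)^2\le2\,\big|\,a|a|-b|b|\,\big|$ now gives

$$\Omega(\phi)^2\le2h\,\mathrm{TV}(\phi|\phi|).$$

As $r$ is bounded and Lipschitz, $\Omega(\psi)\lesssim h^{1/2}$. By (12) and (B2),

$$\|\beta\|\lesssim h_0^2h^{-1/2}+h_0^4/h\lesssim h_0^2h^{-1/2}.$$

(ii) Here $\Omega(\psi)\le h\|\psi'\|$, so $\Omega(r\Delta)/h\lesssim h_0^2$. The first bound in (12) is therefore $o(h_0^2)$. Also, in $L^2$,

$$K_h'*(r\Delta)=\tfrac12d_Mh_0^2K_h*\psi'+O(h_0^4/h)=\tfrac12d_Mh_0^2\psi'+o(h_0^2).$$

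(iii) Now $\epsilon$ and $\Omega(r\Delta)$ are both $O(h_0^4)$, and (12) applies.

*Case II.* The function $\psi'=r'\phi+r\phi'$ is Lipschitz and has compact support, so (R2) holds. By (8), $\bar G$ is an increasing diffeomorphism of $J$ onto an interval containing the closure of $S$. Thus $\bar g=K_h*\bar r$, where $\bar r$ vanishes outside $\bar G(J)$ and

$$\bar r(\bar G(u))=\frac{r(u)}{1+\Delta'(u)},\qquad u\in J.$$

For $t=\bar G(u)$, (7) and (8) give

$$\bar r(t)-r(t)=-r(u)\Delta'(u)-r'(u)\Delta(u)+O(h_0^4)=-\tfrac12d_Mh_0^2\psi'(t)+O(h_0^3)$$

uniformly. Outside $\bar G(J)$ the functions $\bar r$, $r$ and $\psi'$ all vanish. Convolution with $K_h$ completes the proof. □

*Proof of Lemma 3* We treat $t<0$. The case $t>1$ is the same with $1-\xi$ in place of $\xi$. Only observations with $\tilde F_{0n}(X_j)<h$ contribute. Let $P_n(u)=P\{G_n(u)<h\}$. Conditioning on the reference sample and applying Minkowski's inequality, we get

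$$E\int_{-\infty}^0\hat r_{h,h_0}^2\le\frac{C(K)}h\Big\{\frac1m\int P_n\,r+\Big(\int P_n^{1/2}\,r\Big)^2\Big\}.$$

Let $u\in S$ with $u\ge4h$. By (7), $\bar G(u)\ge3u/4$ and $E\xi(u)^2\le\mu E|\xi(u)|\lesssim u$. This uses (B2) in Case I, and $\inf S>0$ in Case II. Bernstein's inequality gives $P_n(u)\le e^{-anu}$ for some constant $a>0$.

By (R1), $r(u)\lesssim u^2$. Hence

$$\int P_n\,r\le\int P_n^{1/2}r\lesssim h^3+n^{-3}\lesssim h^3 .\qquad\square$$

*Proof of Theorem 1* Expanding the square,

$$E\|g_n-r\|^2=B+D-2\int\{Eg(G_n(u))-g(\bar G(u))\}\,r(u)\,du .$$

The last integral is at most $\|r''\|_\infty\mu^2/(2n)$ in absolute value, by Taylor's formula and $\|g''\|_\infty\le\|r''\|_\infty$. Lemmas 1 and 2 show that $T=\|g+\beta\|^2+D=O(1)$. Now (4) follows from (5) and Lemma 1.

Next, $B=\|g-r+\beta\|^2$, and (R1) gives $g-r=\frac12h^2d_Kr''+o(h^2)$ in $L^2$. Parts (b) and (c) follow from Lemma 2. For (a), Lemma 2(i) gives $\|\beta\|^2\lesssim h_0^4/h=o(1/(nh))$, and the cross term is $o(h^4+1/(nh))$ by the Cauchy–Schwarz inequality. The last assertion is Lemma 3. □

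*Proof of Corollary 1* By Theorem 1(a), the MISE differs from the three main terms of (1) by

$$\frac{V(h_0/h)-V(0)}{nh}+o\Big(h^4+\frac1{nh}\Big).$$

This is negligible if $h_0/h\to0$. Otherwise $h_0/h\ge c>0$ along a subsequence. There $nh^4\to0$ by (2), so $h^4=o(1/(nh))$.

We have $\kappa(a)<\kappa(0)$ for $a\ne0$, and $M\ge0$. So (3) gives $V<V(0)$ on $[c,\infty]$, and by continuity $V(0)-V$ is bounded away from zero on this set. The difference is therefore of exact order $1/(nh)$ along the subsequence, and (1) fails. □

*Proof of Theorem 2* Let $\rho(x)=\int r(u+x)r(u)\,du$ be the density of the difference of two independent copies of $Y$. It is even, twice continuously differentiable and zero for $|x|\ge1$. Also

$$\rho(0)=C(r),\qquad \rho'(0)=0,\qquad \int\kappa_h\rho=\|g\|^2.$$

For $h_0=0$, the variable $n|G_n(u)-G_n(v)|$ is binomial with parameters $n$ and $|u-v|$. So (6) is the integral of a Bernstein polynomial:

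$$T=2\int_0^1\sum_{k=0}^n\kappa_h\Big(\frac kn\Big)\binom nkx^k(1-x)^{n-k}\rho(x)\,dx=\frac2{n+1}\sum_{k=0}^n\kappa_h\Big(\frac kn\Big)E\rho(U_k),$$

where $U_k\sim\mathrm{Beta}(k+1,n-k+1)$. We have

$$|EU_k-k/n|\le1/n,\qquad \operatorname{Var}U_k\le(k+1)/n^2,\qquad |\rho'(k/n)|\lesssim k/n.$$

Hence $|E\rho(U_k)-\rho(k/n)|\lesssim(k+1)/n^2$. Only indices $k\le2nh$ contribute. Replacing $E\rho(U_k)$ by $\rho(k/n)$ therefore changes $T$ by $O\big(h/n+1/(n^3h)\big)$.

By symmetry,

$$\frac2n\sum_{k=0}^n(\kappa_h\rho)\Big(\frac kn\Big)=\frac{C(K)C(r)}{nh}+C(r)\{1+\Lambda(nh)\}+\frac1n\sum_{k\in\mathbb Z}\zeta\Big(\frac kn\Big),\qquad \zeta=\kappa_h\,\{\rho-\rho(0)\}.$$

Since $K$ has bounded variation, $\kappa$ is Lipschitz. So $|\zeta'|\lesssim1$, and $\zeta$ is supported in $[-2h,2h]$. The last Riemann sum thus differs from $\int\zeta=\|g\|^2-C(r)$ by at most $\mathrm{TV}(\zeta)/n\lesssim h/n$. With $W=C(r)\{C(K)/(nh)+\Lambda(nh)\}$ we conclude that

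$$T=\frac n{n+1}\big(\|g\|^2+W\big)+O\Big(\frac hn+\frac1{n^3h}\Big).$$

The same bound for Riemann sums gives $|\Lambda(N)|\le\mathrm{TV}(\kappa)/N$, so $|W|\lesssim1/(nh)$. Since also $\|g\|^2=C(r)+O(h^2)$,

$$\Big(1-\frac1m\Big)T=\|g\|^2+W-C(r)\Big(\frac1m+\frac1n\Big)+O\Big\{\Big(\frac1m+\frac1n\Big)\Big(h+\frac1{nh}\Big)\Big\}. \tag{13}$$

Next, $g''$ has modulus of continuity at most $\omega$, and $|g''-r''|\le\omega(h)$. Use Taylor's formula, the bound $\omega(x)\le(1+x\sqrt n)\,\omega(n^{-1/2})$ and $E|G_n(u)-u|^3\lesssim n^{-3/2}$. They give the Voronovskaya-type estimate

$$Eg(G_n(u))=g(u)+\frac{u(1-u)}{2n}r''(u)+O\Big(\frac{\omega(h+n^{-1/2})}n\Big), \tag{14}$$

uniformly in $u$. Integration by parts gives

$$-\int u(1-u)\,r\,r''\,du=\int u(1-u)\,r'^2\,du+C(r). \tag{15}$$

By (5),

$$\mathrm{MISE}=\frac{C(K)}{mh}+\Big(1-\frac1m\Big)T-2\int Eg(G_n(u))\,r(u)\,du+C(r).$$

Inserting (13)–(15) proves the expansion.

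Let $\hat K(s)=\int e^{isx}K(x)\,dx$, so that $|\hat K(s)|\le\mathrm{TV}(K)/|s|$. Poisson summation gives $\Lambda(N)=\sum_{j\ne0}|\hat K(2\pi jN)|^2$, and the stated bounds on $\Lambda$ follow.

Finally, let $h\to0$ and $m/n\to\lambda$. The MISE differs from the main terms of (1) by $C(r)\Lambda(nh)+o(h^4+1/(nh))$, which is negligible if $nh\,\Lambda(nh)\to0$. If $nh\,\Lambda(nh)$ is bounded away from zero along a subsequence, then $nh$ is bounded there. Hence $h^4=o(1/(nh))$ and (1) fails. □

*Proof of Corollary 2* In (i), $h_0^2=o(h^{3/2})$, so Case I applies. We have $V(h_0/h)\to0$ and $1/(nh)=O(1/(mh))$, and $\delta=o(h^2)$ in Theorem 1(c). This gives the claim.

In (ii), Case II applies. By Remark 1 and Theorem 1(c), the second term of (4) and $\delta^2$ are both $O(n^{-6/7})$. Moreover $1/(mh)+h^4\lesssim m^{-4/5}+n^{-6/7}$. If $m=o(n^{15/14})$, then $h=h^*$ eventually and $n^{-6/7}=o(m^{-4/5})$. □

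*Proof of Theorem 3* The functions $r''$ and $\psi'$ are linearly independent. Indeed, $\psi'\not\equiv0$, and $r''=\theta\psi'$ would give $r'=\theta\phi r$ with $\phi$ bounded. Since $r(0)=0$, Gronwall's inequality would then force $r\equiv0$. Thus $\Gamma$ is continuous and positive and tends to infinity, so $c^*$ exists.

If $m^{1/5}h\to a\in(0,\infty)$ and $h_0/h\to c<\infty$, Theorem 1(b) gives

$$m^{4/5}\mathrm{MISE}\to\frac{C(K)+\lambda V(c)}a+\frac{a^4}4C\big(d_Kr''-c^2d_M\psi'\big). \tag{16}$$

The minimum over $a$ is $\frac54\Gamma(c)$. For $c=c^*$ it is attained by the stated bandwidth.

For the lower bound, consider any subsequence along which $m^{4/5}\mathrm{MISE}$ is bounded. Since $T\le2E\|g_n-r\|^2+2C(r)$, (5) gives

$$\mathrm{MISE}\ge\frac{C(K)}{mh}-\frac{2C(r)}m\qquad(m\ge2).$$

So $m^{1/5}h$ is bounded away from zero.

Let $\gamma$ be smooth with compact support. Then $E\int\gamma\,\hat r_{h,h_0}=\int E(K_h*\gamma)(G_n(u))\,r(u)\,du$. Expand around $u$, use (7) and $\operatorname{Var}G_n(u)\le\mu^2/n$, and integrate by parts. This gives

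$$E\int\gamma\,(\hat r_{h,h_0}-r)=\frac12\int\gamma\,\big(h^2d_Kr''-h_0^2d_M\psi'\big)+o(h^2+h_0^2)+O(1/n).$$

The left side is $O(m^{-2/5})$ by the Cauchy–Schwarz inequality. By linear independence, there are two test functions whose matrix of integrals against $r''$ and $\psi'$ is invertible. Hence $h^2+h_0^2=O(m^{-2/5})$. Along a further subsequence (16) applies, and its limit is at least $\frac54\Gamma(c^*)$.

Finally, $\kappa(a)=\kappa(0)-\frac12C(K')a^2+o(a^2)$ as $a\to0$, and $|\kappa(a)-\kappa(0)|\lesssim a^2$ for all $a$. By (3) and dominated convergence,

$$V(c)=V(0)-c^2d_MC(K')\int r^2q^2+o(c^2).$$

It follows that $\log\{\Gamma(c)/\Gamma(0)\}=-\frac25c^2d_M\Theta+o(c^2)$. This is negative for small $c>0$ when $d_M\Theta>0$. □
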